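# Sample-Optimal Gradient Tracking via Network-Integrated Differential Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIDER Frank-Wolfe method of Yurtsever, Sra & Cevher (2019) estimates the gradients at its iterates by summing stochastic differences along their path. We ask how many oracle calls this task requires for a given set of points, and we answer for every finite set, in both the expectation and the finite-sum settings. Up to universal constants in cost and accuracy, the answer is the cost of the cheapest electrical network that gives each point a small effective resistance to the ground. For expectations, the resulting estimator is asymptotically within a factor of two of the best adaptive procedure. Paths can lose a polynomial factor, and trees can lose a logarithmic one. An online version yields a Frank-Wolfe method whose sample cost is nearly optimal for tracking its own trajectory. On a family of non-convex quadratics it makes $\tilde O(\epsilon^{-2})$ calls, whereas every path-integrated estimator needs $\Omega(\epsilon^{-3})$ to give the same error guarantee.

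## 1. Introduction

We consider the problem template

$$
\min_{x\in\Omega}\ F(x):=\begin{cases}\mathbb E_\xi f(x,\xi)&\text{(expectation)}\\[2pt] \frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)}\end{cases}\tag{1}
$$

- $\Omega\subset\mathbb R^d$ is compact and convex, and is accessed through a linear minimization oracle (*lmo*);
- the functions are differentiable and need not be convex.

Yurtsever et al. (2019) solve (1) by feeding the Frank-Wolfe (FW) method with the stochastic path-integrated differential estimator (SPIDER) of Fang et al. (2018). Their analysis has two separate parts. One shows that FW converges if the gradient estimates at its iterates are accurate. The other counts the samples that SPIDER spends to make them accurate. We call the second task *tracking*.

SPIDER pays for the length of the path, which fits FW poorly. Every FW step heads for an extreme point, so the iterates can zigzag over a long distance while making little net displacement. This suggests a question:

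> *Given the points at which gradients are needed, what is the least number of oracle calls that tracks them, and which estimator attains it?*

Our answer is a geometric quantity $\Lambda$, computable by semidefinite programming. Regard a mini-batch of gradient differences between two points as a resistor, and a mini-batch of plain gradients as a resistor to the ground. Then $\Lambda$ is the least cost of a network in which every point has resistance at most one to the ground. We prove that tracking at accuracy $\delta$ costs about $\Lambda/\delta^2$ calls. Since the network of SPIDER is a spider graph, we call the general estimator WEB.

The main contribution is the lower bound. It holds for each point set separately. It covers nonlinear and adaptive procedures that may query anywhere and reuse a sample at any number of points. The proof turns a dual solution of the network design problem into a smooth stochastic objective.

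We then treat points that arrive one at a time and depend on earlier estimates, at a polylogarithmic overhead. This gives the method WEB-FW.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents WEB and its optimality, and Section 5 presents WEB-FW. Section 6 compares the estimators and Section 7 concludes. Proofs are in the appendices.

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. $D$ is the diameter of $\Omega$, and $e_i$ is a standard basis vector. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

## 2. Related Works

**Stochastic Frank-Wolfe.** Lacoste-Julien (2016) and Reddi et al. (2016) established FW-gap rates for non-convex problems. SPIDER-FW (Yurtsever et al., 2019; see also Shen et al., 2019) uses $O(\epsilon^{-3})$ stochastic gradients for expectations and $O(\sqrt n\,\epsilon^{-2})$ for finite sums. Later variants reduce the batch sizes or the need for tuning, without improving these orders (Zhang et al., 2020; Beznosikov et al., 2023; Yuan, 2026).

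**Trees of differences.** SARAH (Nguyen et al., 2017) and SPIDER sum differences along paths. SVRG (Johnson & Zhang, 2013) uses stars, and Zhou et al. (2018) and Asi et al. (2021) use deeper trees indexed by time. Carlon et al. (2020) adapt the batch sizes and the retained iterates to the observed path. Spatial hierarchies underlie multilevel Monte Carlo (Heinrich & Sindambiwe, 1999; Giles, 2008). Our online estimator combines the multilevel idea with the cover tree of Beygelzimer et al. (2006).

**Networks of differences.** It is classical that least squares from independent pairwise differences has variance equal to an effective resistance (see Barooah & Hespanha, 2007). Ghosh et al. (2008) optimize such networks, and Xu (2019) applies this to Monte Carlo estimates of free energy differences. Schaden & Ullmann (2020) find optimal *linear unbiased* multilevel estimators for known covariances. We borrow the estimator from this literature. To our knowledge, its minimax optimality among all procedures under averaged smoothness is new.

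**Lower bounds.** Fang et al. (2018) and Arjevani et al. (2023) show that SPIDER is worst-case optimal for unconstrained non-convex minimization. Heinrich & Sindambiwe (1999) bound the complexity of parametric integration on cubes. These results do not determine the cost of an arbitrary set of points. Our use of Gaussian priors follows a standard method of information-based complexity (Traub et al., 1988).

## 3. Preliminaries

**Stationarity.** The FW-gap is $\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle$. We write $\mathcal E$ for an upper bound on $F(x^1)-\min_\Omega F$, where $x^1$ is the initial point.

**Assumptions (expectation).** For all $x$ and $y$, we have $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and

$$
\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad
\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2 .
$$

**Assumptions (finite-sum).** Only the last inequality is assumed, with $\xi$ a uniformly random index.

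**Oracle models.** Let $\xi_1,\xi_2,\dots$ be hidden iid samples. An *sfo* call $(z,i)$ returns $f(z,\xi_i)$ and $\nabla f(z,\xi_i)$. An *ifo* call returns $f_i(z)$ and $\nabla f_i(z)$.

**Tracking complexity.** Fix a finite nonempty set $X\subset\mathbb R^d$. A *tracker* is any randomized adaptive procedure that knows $X$ and the problem constants, calls the oracle, and outputs vectors $v(x)$ for $x\in X$. It has accuracy $\delta$ if, on every instance satisfying the assumptions,

$$\max_{x\in X}\ \mathbb E\|v(x)-\nabla F(x)\|^2\le\delta^2 .$$

We study dimension-free complexity, so we view $X$ as a subset of $\mathbb R^{d'}$ for each $d'\ge d$ by padding with zeros. Let $\mathcal C(X,\delta)$ be the least $M$ such that, in every dimension, some tracker with at most $M$ *sfo* calls has accuracy $\delta$. Define $\mathcal C_n(X,\delta)$ in the same way for *ifo* calls.

Our upper bounds query only points of $X$ and use the assumptions only there. Our hard instances satisfy the assumptions on the whole space.

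**Networks.** Add a ground vertex $o$ to $X$, and give the edges of the complete graph the lengths

$$\ell(x,y)=L\|x-y\|,\qquad \ell(x,o)=\sigma .$$

A set of points is *$r$-separated* if $\ell(x,y)>r$ for all distinct members. Let $P_X(r)$ be the largest size of an $r$-separated subset of $X$.

A *design* gives each edge $e$ a mass $m_e\ge0$, and hence a conductance $m_e/\ell_e^2$. For a function $\phi$ on the vertices with $\phi(o)=0$, put

$$Q_m(\phi)=\sum_{e=\{y,z\}}\frac{m_e}{\ell_e^2}\,(\phi(y)-\phi(z))^2 .$$

The effective resistance $R_m(x)$ is defined by $1/R_m(x)=\min\{Q_m(\phi):\phi(x)=1,\ \phi(o)=0\}$. Our central quantity is

$$\Lambda(X)=\min\Big\{\sum_e m_e\ :\ R_m(x)\le1\ \text{ for all }x\in X\Big\}.\tag{2}$$

Each constraint says that the quadratic form $Q_m(\phi)-\phi(x)^2$ is positive semidefinite, so (2) is a semidefinite program.

## 4. The WEB Estimator

**Algorithm 1** WEB

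> **Input:** an integer design $m$ that connects every point of $X$ to $o$
>
> **for** each edge $e=(y,z)$ with $m_e>0$ **do**
> - Draw $m_e$ fresh samples
> - Let $\Delta_e$ be their average of $\nabla f(y,\xi)-\nabla f(z,\xi)$, where $\nabla f(o,\xi):=0$
>
> **Return** the minimizer $v$ of $\sum_{e=(y,z)}\frac{m_e}{\ell_e^2}\|v(y)-v(z)-\Delta_e\|^2$ subject to $v(o)=0$

**Lemma 1.** *In the expectation setting, WEB is unbiased and $\mathbb E\|v(x)-\nabla F(x)\|^2\le R_m(x)$. If all edges in use have length at most $\sqrt2\sigma$, there is an instance on which this error is at least $R_m(x)/4$ for every $x$.*

SPIDER is the case in which each epoch is a path hanging from $o$. Its usual variance bound is the formula for resistors in series.

The lower bounds rest on a dual description of $\Lambda$, in the spirit of the equivalence theorem of optimal design (Kiefer & Wolfowitz, 1960).

**Lemma 2.** *$\Lambda(X)$ is the maximum of $\sum_{x\in X}\Phi_x(x)^2$ over all maps $\Phi=(\Phi_x)_{x\in X}:X\to\mathbb R^X$ such that $\|\Phi(y)\|\le\sigma$ and $\|\Phi(y)-\Phi(z)\|\le L\|y-z\|$ for all $y,z\in X$.*

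### WEB: Expectation minimization

We choose a maximal $\delta$-separated set $Y\subset X$. We sparsify an optimal design for $Y$, multiply it by $\delta^{-2}$, and round up. Each point of $X$ receives the estimate of its nearest point in $Y$.

**Theorem 1.** *Let $0<\delta\le\sigma$, and let $Y$ be a maximal $\delta$-separated subset of $X$. Then*

$$\frac1{38}\,\mathcal C(X,2\delta)\ \le\ \frac{\Lambda(Y)}{\delta^2}\ \le\ \mathcal C(X,\delta/128).$$

*Moreover, for every fixed $X$,*

$$\Lambda(X)\le\liminf_{\delta\to0}\delta^2\,\mathcal C(X,\delta)\le\limsup_{\delta\to0}\delta^2\,\mathcal C(X,\delta)\le2\Lambda(X).$$

Thus adaptivity, nonlinear estimation, function values, auxiliary query points and unlimited reuse of samples together save at most a factor of two in the limit.

### WEB: Finite-sum

Here there is no variance bound, but an exact gradient costs $n$ calls. The same quantity applies with a suitable ground length.

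**Theorem 2.** *Let $\delta>0$, and define $\Lambda$ with $\sigma:=\delta\sqrt n$. Let $Y$ be a maximal $\delta$-separated subset of $X$. Then*

$$\frac1{40}\,\mathcal C_n(X,2\delta)\ \le\ \frac{\Lambda(Y)}{\delta^2}\ \le\ 8\,\mathcal C_n(X,\delta/820).$$

In both theorems, the lower bound on the complexity does not need $Y$ to be maximal.

### WEB: Spiders and trees

A *spider* is a design supported on a tree in which only $o$ may have degree above two. Spiders include SPIDER with any batch sizes and restart times, even if the points are reordered or skipped.

**Proposition 1.** *Let $\delta\le\sigma$. Suppose that every point of $X$ is within $\ell$-distance $\delta$ of a vertex of a spider $m$ that has resistance at most $\delta^2$. Then $\sum_e m_e\ge(\sigma/\delta)\,P_X(3\delta)$.*

Let $\Lambda_{\rm tree}$ be the value of (2) over designs supported on spanning trees. Consider two sets of $4^k$ points:

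- $X_{\rm grid}$ is the $2^k\times2^k$ planar grid with spacing $2^{-k}$.
- $X_{\rm leaf}$ has one point $\sum_{j=1}^k2^{-j}e_{a_j}$ for each leaf of the complete 4-ary tree of depth $k$. Here $a_j$ is the ancestor of the leaf at depth $j$.

**Theorem 3.** *Let $L=\sigma=1$ and $k\ge1$. Then*

$$\Lambda(X_{\rm grid})=\Theta(k),\qquad\Lambda_{\rm tree}(X_{\rm grid})=\Theta(k^2),$$

*and both $\Lambda(X_{\rm leaf})$ and $\Lambda_{\rm tree}(X_{\rm leaf})$ are $\Theta(k^2)$.*

Optimal networks therefore need cycles. Also, both sets have $P_X(2^{-j})=\Theta(4^j)$ for $0\le j\le k$, so metric entropy does not determine the tracking complexity.

## 5. WEB Frank-Wolfe

### WEB: Online tracking

Now the points $x^1,\dots,x^K$ arrive one at a time, and each needs an estimate on arrival. Let $\delta\le\sigma$, with $\sigma:=\delta\sqrt n$ for finite sums. We choose

$$J=1+\lceil\log_2(\sigma/\delta)\rceil,\qquad r_j=2^{1-j}\sigma,$$

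so that $\delta/2<r_J\le\delta$.

**Algorithm 2** Online WEB

> **Initialize** $Z_1=\dots=Z_J=\emptyset$ and $v(o)=0$
>
> **function** Track$(x)$
> - Find the largest $j$ such that some $z\in Z_j$ has $\ell(x,z)\le r_j$. If there is none, set $j=0$ and $z=o$
> - **if** $j=J$ **then return** $v(z)$
> - Add $x$ to $Z_{j+1},\dots,Z_J$
> - From fresh samples, compute an estimate $\Delta$ of $\nabla F(x)-\nabla F(z)$, where $\nabla F(o):=0$
> - Store and **return** $v(x)=v(z)+\Delta$

We use two rules for $\Delta$. The *mean rule* averages $\lceil Jr_j^2/\delta^2\rceil$ differences. The *median rule* uses a median of means (Lemma 6) with error $\delta/J$ and failure probability $p/K$, where $p\in(0,1/2)$. For finite sums, both rules use the full gradient when $z=o$.

**Theorem 4.** *Let $X$ be the set of points presented. Let $\mathcal C^*$ be $\mathcal C(X,\delta/256)$ for expectations and $\mathcal C_n(X,\delta/1640)$ for finite sums.*

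*(a) If the sequence does not depend on the samples, the mean rule has accuracy $2\delta$. It makes $O(J\log^2(2J))\cdot\mathcal C^*$ calls.*

*(b) If each point may depend on the past, then with probability at least $1-p$ all estimates of the median rule have error at most $2\delta$. It always makes $O(J^2\log^2(2J)\log(K/p))\cdot\mathcal C^*$ calls.*

### WEB-FW: Non-convex expectation and finite-sum

We use the median rule with

$$\delta=\frac{\epsilon}{8D},\qquad\eta=\frac{\epsilon}{2LD^2},\qquad K=\Big\lfloor\frac{8LD^2\mathcal E}{\epsilon^2}\Big\rfloor+1 .$$

**Algorithm 3** WEB Frank-Wolfe

> **Input:** $x^1\in\Omega$
>
> **for** $k=1,\dots,K$ **do**
> - Compute $v^k=\mathrm{Track}(x^k)$ and $w^k\in\arg\min_{w\in\Omega}\langle v^k,w\rangle$
> - **if** $\langle v^k,x^k-w^k\rangle\le3\epsilon/4$ **then return** $x^k$
> - Update $x^{k+1}=x^k+\eta(w^k-x^k)$

**Theorem 5.** *Suppose that $\eta\le1$ and $\delta\le\sigma$. With probability at least $1-p$, WEB-FW returns a point with $\mathcal G\le\epsilon$. It makes $\tilde O(\mathcal C^*)$ gradient calls, where $\mathcal C^*$ refers to the set of its own iterates.*

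For an explicit bound, define the squared 2-variation of the run,

$$\mathcal V=\max_{k_0<k_1<\cdots}\ \sum_i\|x^{k_{i+1}}-x^{k_i}\|^2 .$$

**Corollary 1.** *WEB-FW has $\#(lmo)\le K$ and*

$$
\#(sfo)=\tilde O\Big(\frac{\sigma^2D^2}{\epsilon^2}+\min\Big\{\frac{L^2D^2\mathcal V}{\epsilon^2},\ \frac{\sigma D}{\epsilon}K\Big\}\Big),
$$

$$
\#(ifo)=\tilde O\Big(n+\min\Big\{\frac{L^2D^2\mathcal V}{\epsilon^2},\ \sqrt n\,K\Big\}\Big).
$$

The second term in each minimum recovers the rate of SPIDER-FW. The first can be much smaller, even on runs of full length, and the method does not need to know $\mathcal V$.

**Theorem 6.** *For arbitrarily small $\epsilon$, there are a polytope with $D=\sqrt3$, a non-convex quadratic $F$, and an initial point with $\mathcal E=1$ that have the following property. For every oracle for $F$ with $L=3$ and $\sigma=4$, with probability at least $1-p$:*

*(a) WEB-FW runs for $\Theta(\epsilon^{-2})$ iterations and makes $\tilde O(\epsilon^{-2})$ sfo calls;*

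*(b) every spider that tracks these iterates in the sense of Proposition 1 uses $\Omega(\epsilon^{-3})$ samples.*

## 6. Comparison & Discussion

| Points | Best spider | Best tree | Best tracker |
|---|---|---|---|
| FW iterates of Theorem 6 | $\Omega(\delta^{-3})$ | $\tilde\Theta(\delta^{-2})$ | $\tilde\Theta(\delta^{-2})$ |
| $X_{\rm grid}$ | $\Omega(\delta^{-3})$ | $\Theta(\delta^{-2}\log^2\frac1\delta)$ | $\Theta(\delta^{-2}\log\frac1\delta)$ |
| $X_{\rm leaf}$ | $\Omega(\delta^{-3})$ | $\Theta(\delta^{-2}\log^2\frac1\delta)$ | $\Theta(\delta^{-2}\log^2\frac1\delta)$ |

**Table 1.** Number of *sfo* calls for accuracy of order $\delta$, with constant $L$ and $\sigma$. In the last two rows, $\delta=2^{-k}/256$. WEB attains the last column.

**Earlier estimators.** SPIDER, SVRG, their nested variants and standard multilevel Monte Carlo all use trees. On the grid, no tuning of these estimators reaches the optimum. In particular, the squared logarithm familiar from the critical case of multilevel Monte Carlo is avoidable on $X_{\rm grid}$. On $X_{\rm leaf}$ it is unavoidable for every procedure.

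**Scope.** Our lower bounds concern dimension-free tracking. They are not lower bounds for optimization, since a method may visit other points or tolerate larger errors. Likewise, WEB-FW improves on SPIDER-FW for particular trajectories, and we claim no better worst-case exponent. It also stores one estimate per network vertex, whereas SPIDER stores a constant number of vectors.

## 7. Concluding Remarks

We have determined the oracle complexity of gradient tracking on every finite set, up to universal constants in cost and accuracy. One network design problem governs both templates, with a finite sum behaving like an expectation with $\sigma=\delta\sqrt n$. The exact price of receiving the points online remains open. By Theorem 3, an online network with a sublogarithmic overhead would have to contain cycles.

## A. Preliminaries

We use the following known results.

**Lemma 3** (Kirszbraun, 1934). *An $L$-Lipschitz map from a subset of $\mathbb R^d$ into a closed Euclidean ball extends to an $L$-Lipschitz map from $\mathbb R^d$ into that ball.*

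The range condition follows by composing the usual extension with the projection onto the ball.

**Lemma 4** (Wells, 1973; see Azagra et al., 2018). *Let $E\subset\mathbb R^s$ be closed. Suppose that $h:E\to\mathbb R$ and $g:E\to\mathbb R^s$ satisfy, for all $y,z\in E$,*

$$h(y)\le h(z)+\tfrac12\langle g(y)+g(z),y-z\rangle+\tfrac14\|y-z\|^2-\tfrac14\|g(y)-g(z)\|^2 .$$

*Then some $H:\mathbb R^s\to\mathbb R$ with a 1-Lipschitz gradient has $H=h$ and $\nabla H=g$ on $E$.*

**Lemma 5** (Batson et al., 2012). *Every weighted graph on $N$ vertices with Laplacian $\mathcal L$ has a reweighted subgraph with at most $4N$ edges whose Laplacian $\mathcal L'$ satisfies $\mathcal L\preceq\mathcal L'\preceq9\mathcal L$.*

**Lemma 6** (Median of means; Minsker, 2015). *Let $V$ be a random vector with $\mathbb E\|V-\mathbb EV\|^2\le s^2$, and let $p\in(0,1/2)$. From $O((1+s^2/a^2)\log(1/p))$ independent copies, one can estimate $\mathbb EV$ within distance $a$ with probability at least $1-p$.*

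**Lemma 7** (Lyons & Peres, 2016, Chapter 2). *In the $s\times s$ grid with unit conductances, $s\ge2$, the effective resistance between any two vertices is $O(\log s)$.*

## B. Proofs for WEB

**Proof for Lemma 1**

Let $B$ be the edge-vertex incidence matrix without the column of $o$. Let $C$ be the diagonal matrix of conductances, and put $\mathcal L=B^\top CB$. This is the matrix of $Q_m$, so $R_m(x)=(\mathcal L^{-1})_{xx}$.

The least-squares solution is $v=\mathcal L^{-1}B^\top C\Delta$. It is unbiased because $\mathbb E\Delta=B\,(\nabla F(x))_{x\in X}$. Write $v(x)=\sum_e i_e\Delta_e$, where $i=CB\mathcal L^{-1}e_x$. By independence,

$$\mathbb E\|v(x)-\nabla F(x)\|^2=\sum_e i_e^2\,\mathbb E\|\Delta_e-\mathbb E\Delta_e\|^2\le\sum_e i_e^2\frac{\ell_e^2}{m_e}=(\mathcal L^{-1})_{xx}.$$

For the converse, take

$$f(x,\xi)=\frac{\sigma^2}{L\sqrt d}\cos\big(L\langle\omega,x\rangle/\sigma+\theta\big),$$

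with $\omega\in\{\pm1\}^d$ and $\theta\in[0,2\pi]$ independent and uniform. Then $F=0$, and a gradient has variance $\sigma^2/2$. A difference along $e=(y,z)$ has variance $\sigma^2\,\mathbb E[1-\cos(L\langle\omega,y-z\rangle/\sigma)]$.

Since $\mathbb E\langle\omega,u\rangle^4\le3\|u\|^4$, this variance lies between $\ell_e^2/2-\ell_e^4/(8\sigma^2)$ and $\ell_e^2/2$. So the assumptions hold, and the variance is at least $\ell_e^2/4$ when $\ell_e\le\sqrt2\sigma$. ∎

**Proof for Lemma 2**

Set $\Phi(o)=0$. The constraints then say that $\|\Phi(y)-\Phi(z)\|\le\ell_e$ on every edge $e=\{y,z\}$. For feasible $m$ and $\Phi$,

$$\sum_x\Phi_x(x)^2\le\sum_xQ_m(\Phi_x)\le\sum_em_e .$$

Conversely, homogeneity gives

$$\frac1{\Lambda(X)}=\max_{m\ge0,\ \sum m_e=1}\ \min_{(x,\phi)}Q_m(\phi),$$

where $\phi$ takes values in $[0,1]$, with $\phi(x)=1$ and $\phi(o)=0$. The pairs $(x,\phi)$ form a compact set, and the payoff is continuous and linear in $m$. By the minimax theorem, there is a distribution on these pairs with $\mathbb E(\phi(y)-\phi(z))^2\le\ell_e^2/\Lambda(X)$ on every edge.

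Let $p_x$ be the marginal probability of $x$, and let $\bar\phi_x$ be the conditional mean of $\phi$ given $x$. Set $\Phi_x=\sqrt{\Lambda(X)p_x}\,\bar\phi_x$, with $\Phi_x=0$ if $p_x=0$. This map is feasible by Jensen's inequality, and $\sum_x\Phi_x(x)^2=\Lambda(X)$. ∎

We record two consequences:

$$Z\subset Y\ \Rightarrow\ \Lambda(Z)\le\Lambda(Y),\tag{B.1}$$

$$Y\text{ is }r\text{-separated and }r\le\sigma\ \Rightarrow\ |Y|\,r^2\le2\Lambda(Y).\tag{B.2}$$

For (B.1), extend an optimal map by Lemma 3 and append zero coordinates. For (B.2), take $\Phi(y)=re_y/\sqrt2$.

**Proof for the upper bounds in Theorems 1 and 2**

Take an optimal design for $X$, multiply it by $\delta^{-2}$, and round up. A sample costs at most two calls, so Lemma 1 gives

$$\mathcal C(X,\delta)\le2\Lambda(X)/\delta^2+|X|(|X|+1).$$

This proves the bound on the limit superior.

Next take an optimal design for $Y$, and apply Lemma 5 to the conductances $c_e$ of its non-ground edges. No resistance increases. The mass of these edges is

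$$\sum_ec_e\ell_e^2=L^2\sum_{i=1}^d\ \sum_{e=\{y,z\}}c_e(y_i-z_i)^2 .$$

This is a sum of Laplacian quadratic forms, so it grows by a factor of at most 9. Including the ground edges, at most $5|Y|$ edges remain.

After scaling and rounding, (B.2) bounds the number of calls by

$$2\big(9\Lambda(Y)/\delta^2+5|Y|\big)\le38\Lambda(Y)/\delta^2 .$$

The accuracy on $Y$ is $\delta$. Every point of $X$ is within $\ell$-distance $\delta$ of $Y$, and $\nabla F$ is $L$-Lipschitz. Hence the accuracy on $X$ is $2\delta$.

For finite sums, first compute full gradients on a maximal $\sigma$-separated set $Z\subset Y$. By (B.1) and (B.2), this costs $n|Z|=\sigma^2|Z|/\delta^2\le2\Lambda(Y)/\delta^2$ calls. Replace each ground sample at $y$ with $\nabla f_i(y)-\nabla f_i(z)+\nabla F(z)$, where $z\in Z$ has $\ell(y,z)\le\sigma$. This is unbiased, has variance at most $\sigma^2$, and costs two calls. The preceding argument now gives $40\Lambda(Y)/\delta^2$ calls in total. ∎

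**The hard instances**

Rescaling the space, assume that $L=1$. Fix a nonempty $Y\subset X$, put $N=|Y|$, and let $\Phi$ be optimal for $Y$ in Lemma 2. Extend $\Phi$ to $\mathbb R^d$ by Lemma 3.

Apply Lemma 4 on $E=\mathbb R^d\times\{0\}\subset\mathbb R^d\times\mathbb R^N$, with $h=0$ and $g(x,0)=(0,\Phi(x))$. The inner product in its hypothesis vanishes, and what remains is the Lipschitz property of $\Phi$. We obtain $H$ with a 1-Lipschitz gradient such that

$$\nabla H(x,0)=(0,\Phi(x)),\qquad\|\nabla H(x,u)\|\le\sigma+\|u\| .$$

Fix $\tau>0$ and a large integer $q$, and put $\rho=\sigma/\sqrt\tau$. Following Carmon et al. (2020), define $\pi(t)=t/\sqrt{1+\|t\|^2/\rho^2}$ on $\mathbb R^q$. Then $\|\pi\|\le\rho$. Direct differentiation shows that its Jacobian is the identity at $0$, has norm at most 1, and is $(6/\rho)$-Lipschitz.

Let $\Theta,\Gamma\in\mathbb R^{q\times N}$ be independent, with iid entries of laws $\mathcal N(0,\tau^2/q)$ and $\mathcal N(0,1/q)$ respectively. The matrix $\Theta$ selects the instance, and $\Gamma$ is the sample. On $\mathbb R^d\times\mathbb R^q$, define

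$$f((x,t),\Gamma)=H\big(x,G^\top\pi(t)\big),\qquad G=\Theta+\Gamma .$$

At the points to be tracked,

$$\nabla f((x,0),\Gamma)=(0,G\Phi(x)).\tag{B.3}$$

Put $\gamma=\max\{1,\|G\|\}$. The Jacobian of $(x,t)\mapsto(x,G^\top\pi(t))$ has norm at most $\gamma$ and is $(6\gamma/\rho)$-Lipschitz. For $z=(x,t)$ and any $z'$, the chain rule gives

$$\|\nabla f(z,\Gamma)\|\le\gamma\big(\sigma+\|G^\top\pi(t)\|\big),\tag{B.4}$$

$$\|\nabla f(z,\Gamma)-\nabla f(z',\Gamma)\|\le\Big[\gamma^2+\frac{6\gamma}{\rho}\big(\sigma+\|G^\top\pi(t)\|\big)\Big]\|z-z'\| .\tag{B.5}$$

**Lemma 8.** *Suppose that a procedure makes at most $M<q$ calls to the functions $f(\cdot,\Gamma_i)$, where the $\Gamma_i$ are iid. Suppose that its outputs satisfy $\mathbb E\|u(x)-\Theta\Phi(x)\|^2\le\beta^2$ for all $x\in Y$, where the expectation includes $\Theta$. Then*

$$\beta^2\,(M+N/\tau^2)\ge(1-M/q)\,\Lambda(Y).$$

*Proof.* Number the samples in order of first use, so that only $\Gamma_1,\dots,\Gamma_M$ occur. Write $G_i=\Theta+\Gamma_i$. At a call $((x,t),i)$, we reveal the following, in order:

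1. the vectors $\Theta^\top\pi(t)$ and $\Gamma_j^\top\pi(t)$ for all $j\le M$;
2. the vector $G_iy$, where $y=\nabla_uH(x,G_i^\top\pi(t))$ is determined by the first item.

These determine both the value and the gradient, so they only help the procedure.

Condition on its internal randomness. Everything revealed is a linear measurement of the Gaussian vector $(\Theta,\Gamma_1,\dots,\Gamma_M)$, chosen as a function of the earlier outcomes. By induction on the measurements, the posterior is the same as if the realized measurements had been fixed in advance.

Let $U\subset\mathbb R^q$ be the span of the queried vectors $\pi(t)$. Let $\Pi_i$ be the orthogonal projector onto the span of the vectors $y$ used with sample $i$. Then $\dim U\le M$ and $\sum_i\operatorname{tr}\Pi_i\le M$.

Express the matrices in an orthonormal basis of $\mathbb R^q$ adapted to $U$. The rows in $U$ are known. Each of the remaining rows $\theta$ of $\Theta$, of which there are at least $q-M$, is observed only through the vectors $\Pi_i(\theta+g_i)$. Here $g_i$ is the corresponding row of $\Gamma_i$. Its posterior covariance is therefore $A^{-1}/q$, where

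$$A=\tau^{-2}I+\sum_i\Pi_i,\qquad\operatorname{tr}A\le N/\tau^2+M .$$

So the conditional mean squared error at $x$ is at least

$$(1-M/q)\,\Phi(x)^\top A^{-1}\Phi(x)\ \ge\ (1-M/q)\,\frac{\Phi_x(x)^2}{A_{xx}},$$

by Cauchy-Schwarz. Taking expectations and using Jensen's inequality gives $\beta^2\,\mathbb EA_{xx}\ge(1-M/q)\Phi_x(x)^2$. Sum over $x\in Y$. ∎

**Proof for the lower bounds in Theorem 1**

Let $\tau\le1$, and let $q\to\infty$ with $N$ fixed. We use three facts:

- $\|\Gamma\|\to1$ and $\|\Theta\|\to\tau$ in every finite moment.
- In particular, the event $\|\Theta\|\le2\tau$ has probability tending to one.
- The vector $\Gamma^\top\pi(t)\sim\mathcal N(0,\|\pi(t)\|^2I_N/q)$ tends to zero in every finite moment, uniformly over deterministic $t$.

Fix $\Theta$ with $\|\Theta\|\le2\tau$, so that $\|\Theta^\top\pi(t)\|\le2\sigma\sqrt\tau$. The root mean square of the right side of (B.4) is at most

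$$(1+2\tau)(1+2\sqrt\tau)\sigma+o(1)\le(1+8\sqrt\tau)\sigma+o(1).$$

The root mean square of the bracket in (B.5) is at most

$$(1+2\tau)^2+6\sqrt\tau(1+2\tau)(1+2\sqrt\tau)+o(1)\le1+62\sqrt\tau+o(1).$$

Put $\kappa=1+63\sqrt\tau$. For large $q$ and all such $\Theta$, the instance $f/\kappa$ satisfies our assumptions on the whole space. Unbiasedness follows from (B.4) by dominated convergence.

Consider a tracker with $M=\mathcal C(X,\alpha)$ calls and accuracy $\alpha$. By (B.3), it yields estimates of $\Theta\Phi(x)$ with mean squared error at most $\kappa^2\alpha^2$ whenever $\|\Theta\|\le2\tau$.

Project these estimates onto the ball of radius $2\tau\sigma$. On that event the error does not increase. Off it, the error is at most $(2\tau+\|\Theta\|)\sigma$, which contributes $o(1)$ to the mean square. Lemma 8 with $q\to\infty$ gives

$$\mathcal C(X,\alpha)\ge\frac{\Lambda(Y)}{(1+63\sqrt\tau)^2\alpha^2}-\frac{|Y|}{\tau^2}.\tag{B.6}$$

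For the limit inferior, take $Y=X$, let $\alpha\to0$, and then let $\tau\to0$.

For a $\delta$-separated $Y$, take $\tau=1$ and $\alpha=\delta/128$. By (B.2), the right side of (B.6) is $4\Lambda(Y)/\delta^2-|Y|\ge2\Lambda(Y)/\delta^2$. ∎

**Proof for the lower bound in Theorem 2**

Use the same construction with $\sigma=\delta\sqrt n$ and $\tau=4$, so that $\rho=\sigma/2$. Draw $\Gamma_1,\dots,\Gamma_n$ and set $f_i=f(\cdot,\Gamma_i)/820$.

With probability tending to one as $q\to\infty$, we have $\|\Theta\|\le8$ and $\|\Gamma_i\|\le2$ for all $i$. The bracket in (B.5) is then at most $100+60(2+10)=820$. So every $f_i$ has a 1-Lipschitz gradient.

Let $\bar\Gamma=\frac1n\sum_i\Gamma_i$. A tracker with $M$ calls and accuracy $\delta/820$ estimates $(\Theta+\bar\Gamma)\Phi(x)$ with root mean squared error at most $\delta$ on this event. After projection onto the ball of radius $10\sigma$, the unconditional error is at most $\delta+o(1)$.

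Since $\mathbb E\|\bar\Gamma\Phi(x)\|^2\le\sigma^2/n=\delta^2$, Lemma 8 applies with $\beta=2\delta+o(1)$. Together with (B.2), it gives

$$M\ge\frac{\Lambda(Y)}{4\delta^2}-\frac{|Y|}{16}\ge\frac{\Lambda(Y)}{8\delta^2}.\qquad∎$$

## C. Proofs for Spiders and Trees

Throughout, $r_j=2^{1-j}\sigma$, and $B(x,r)$ is the closed $\ell$-ball in the point set. The first part of the next lemma is a variant of the Nash-Williams inequality (see Lyons & Peres, 2016).

**Lemma 9.** *Let $m$ be an optimal design for $Y$. Let $\nu$ be the measure on $Y$ that gives each point the total mass of its incident edges, so that $\nu(Y)\le2\Lambda(Y)$. Then*

$$S(x):=\sum_{j\ge1}\frac{r_j^2}{\nu(B(x,r_j))}\le4\qquad\text{for all }x\in Y.\tag{C.1}$$

*Moreover, if $Z_j\subset Y$ is $r_j$-separated for $j=1,\dots,J$, then*

$$\sum_{j=1}^Jr_j^2|Z_j|=O(\log^2(2J))\,\Lambda(Y).\tag{C.2}$$

*Proof.* Fix $x$ and write $\nu_j=\nu(B(x,r_j))$. Since $\nu_j\ge\nu(\{x\})>0$, the sum $S(x)$ is finite. Let $g=r_j/\nu_j$ on $(r_{j+1},r_j]$. Put $t_y=\min\{\sigma,\ell(x,y)\}$ and $t_o=\sigma$, and define $\phi(y)=\int_{t_y}^\sigma g$. Then $\phi(o)=0$ and $\phi(x)=S(x)/2$.

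Every edge $e=\{y,z\}$ has $|t_y-t_z|\le\ell_e$. The interval between $t_y$ and $t_z$ meets $(r_{j+1},r_j]$ in positive length only if $e$ has an endpoint in $B(x,r_j)$. Such edges have total mass at most $\nu_j$. Hence

$$Q_m(\phi)\le\sum_j\nu_j(r_j/\nu_j)^2=S(x).$$

Feasibility gives $\phi(x)^2\le Q_m(\phi)$, which is (C.1).

For (C.2), note that the balls $B(z,r_j/2)$, $z\in Z_j$, are disjoint. Call $z\in Z_j$ *heavy* if $\nu(B(z,r_j/2))\ge Jr_j^2$, and *light* otherwise. The heavy points contribute at most $\nu(Y)/J$ to each term of (C.2), so at most $2\Lambda(Y)$ in total.

Let $h$ be the smallest power of two with $2^h\ge64J$, and put $\rho_j=r_j/(4h)$. The $\rho_j$ are distinct members of the sequence $(r_i)$.

By (C.1), $\nu(B(z,r_j/4))\ge r_j^2/64$. For a light $z$, the mass therefore grows by a factor below $2^h$ between the radii $r_j/4$ and $r_j/2$. So some radius $t$ with $t+\rho_j\le r_j/2$ satisfies $\nu(B(z,t+\rho_j))\le2\nu(B(z,t))$. For this radius,

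$$\sum_{x\in B(z,t)}\frac{\nu(\{x\})}{\nu(B(x,\rho_j))}\ge\frac12 .$$

Summing over the light points and the levels gives

$$\frac12\sum_{j=1}^J\rho_j^2\,\#\{\text{light }z\in Z_j\}\le\sum_x\nu(\{x\})S(x)\le8\Lambda(Y).$$

The light points thus contribute at most $256h^2\Lambda(Y)$, and $h=O(\log(2J))$. ∎

**Lemma 10.** *In Algorithm 2, each $Z_j$ is $r_j$-separated. The edges used form a tree on $Z_J\cup\{o\}$ of depth at most $J$. A point whose first level is $j$ has a parent edge of length at most $2r_j$. Consequently, with $W=\sum_{j=1}^Jr_j^2|Z_j|$, we have $\Lambda_{\rm tree}(Z_J)\le4JW$.*

*Proof.* The algorithm picks the largest possible $j$. So the new point is farther than $r_i$ from $Z_i$ for each $i>j$, which preserves separation. Its first level is $j+1$. Its parent is $o$ or has a smaller first level, and the edge has length at most $r_j=2r_{j+1}$. Finally, the design $m_e=J\ell_e^2$ on this tree is feasible and has mass at most $4JW$. ∎

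**Proof for Proposition 1**

A $3\delta$-separated subset of $X$ of maximum size gives $P_X(3\delta)$ vertices that are $\delta$-separated and have resistance at most $\delta^2$. Take a leg containing $s\ge1$ of them, and cut it at the last one. Its length $\lambda$ is at least $\sigma+(s-1)\delta\ge\max\{\sigma,s\delta\}$. By Cauchy-Schwarz along the leg,

$$\sigma s\delta\le\lambda^2\le\Big(\sum m_e\Big)\Big(\sum\frac{\ell_e^2}{m_e}\Big)\le\delta^2\sum m_e .$$

Sum over the legs. ∎

**Proof for Theorem 3**

*Upper bounds for trees.* Run Algorithm 2 on either set with $\delta=2^{-k-1}$. Every point is inserted, $J=k+2$, and $r_j^2|Z_j|=O(1)$. Lemma 10 gives $\Lambda\le\Lambda_{\rm tree}=O(k^2)$.

*Networks on the grid.* Put mass $4^{-k}$ on each nearest-neighbor edge, and mass 1 on one ground edge. The total mass is at most 3, and all these conductances equal 1. By Lemma 7, all resistances are $O(k)$. Rescaling gives $\Lambda=O(k)$.

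For $r\ge2^{-k}$, a ball of radius $r$ contains at most a fraction $9r^2$ of the grid. So the average of $\nu(B(x,r))$ over $x$ is at most $18r^2\Lambda$. Averaging (C.1) and using Jensen's inequality gives $(k+1)/(18\Lambda)\le4$.

*Trees on the grid.* The argument is a discrete form of the critical case of branched transport (see Bernot et al., 2009). Fix a feasible tree design. Let $\mu_e$ be the fraction of grid points whose path to $o$ uses $e$, and put $T=\sum_e\ell_e\sqrt{\mu_e}$. The average resistance is $\sum_e\mu_e\ell_e^2/m_e\le1$. By Cauchy-Schwarz, $\sum_em_e\ge T^2$.

For $s\in(0,1)$, define

$$\lambda(s)=\sum_{\mu_e>s^2}\ell_e,\qquad a(s)=\sum_{\mu_e\le s^2}\mu_e\ell_e .$$

Then $T=\int_0^1\lambda(s)\,ds$ and $T\ge\int_0^1a(s)s^{-2}\,ds$. We claim that

$$\lambda(s)+\frac{a(s)}{s^2}\ge\frac1{100s}\qquad\text{for }2^{-k}\le s<1.\tag{C.3}$$

The edges with $\mu_e>s^2$ form a subtree containing $o$, and $a(s)$ is the average length of the path from a grid point to this subtree. If $\lambda=0$, every such path includes a ground edge, so $a\ge1$ and (C.3) holds. If $\lambda>2^k/100$, it holds as well.

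Otherwise $1\le\lambda\le2^k/100$. Put $r=1/(100\lambda)\ge2^{-k}$, and remove $o$ from the subtree. Walking around a component of length $\lambda'$ covers it by at most $1+2\lambda'/r$ discs of radius $r$. Each component also had a ground edge of length 1, so $2\lambda/r$ discs suffice in total.

A disc of radius $2r$ contains at most a fraction $25r^2$ of the grid. Hence at most a fraction $50\lambda r=1/2$ of the grid lies within distance $r$ of the subtree. Therefore $a\ge r/2=1/(200\lambda)$, and (C.3) follows from the AM-GM inequality.

Integrating (C.3) gives $2T\ge k\ln2/100$. Thus $\Lambda_{\rm tree}(X_{\rm grid})=\Omega(k^2)$.

*Networks on the leaves.* For a non-root node $a$, let $\tilde e_a$ be $e_a$ minus the average of the basis vectors of $a$ and its three siblings. For a leaf $x$ with ancestors $a_j(x)$, put

$$u_x=\sum_{j=1}^k2^{j-k}\,\tilde e_{a_j(x)} .$$

In $\sum_xu_xu_x^\top$, the terms mixing two depths vanish, because the $\tilde e_a$ sum to zero over each group of siblings. A node at depth $j$ has $4^{k-j}$ leaves. So $\sum_xu_xu_x^\top=\sum_a\tilde e_a\tilde e_a^\top$, which is an orthogonal projector.

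All points have norm at most 1, so $\Phi_x(y)=\langle u_x,y\rangle$ is feasible in Lemma 2. We have $\Phi_x(x)=\frac34k2^{-k}$, which gives $\Lambda(X_{\rm leaf})\ge\frac9{16}k^2$. ∎

## D. Proofs for WEB-FW

**Proof for Theorem 4**

In case (a), the tree does not depend on the samples. Its edge errors are independent and centered, with mean square at most $\delta^2/J$. By Lemma 10, each stored estimate has mean squared error at most $\delta^2$.

In case (b), each new edge is determined by the past and is estimated from fresh samples. Conditionally on the past, its error exceeds $\delta/J$ with probability at most $p/K$. There are at most $K$ edges. So, with probability at least $1-p$, every stored estimate has error at most $\delta$.

In both cases, reusing a stored estimate adds an error of at most $r_J\le\delta$.

Since $r_j>\delta/2$ for $j\le J$, the numbers of calls in the two cases are

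$$O(JW/\delta^2)\qquad\text{and}\qquad O\big(J^2\log(K/p)\,W/\delta^2\big),\tag{D.1}$$

with $W$ as in Lemma 10. This includes the full gradients for finite sums, each of which costs $n=r_1^2/\delta^2$.

By (C.2), $W=O(\log^2(2J))\Lambda(Z_J)$. The set $Z_J\subset X$ is $(\delta/2)$-separated. Applying the lower bound of Theorem 1 or 2 at $\delta/2$ gives $\Lambda(Z_J)/\delta^2=O(\mathcal C^*)$. For finite sums this step halves the ground length, which changes $\Lambda$ by a factor of at most 4. ∎

**Proof for Theorem 5 and Corollary 1**

On the event of Theorem 4(b), all gradient errors are at most $\epsilon/(4D)$. Hence $\langle v^k,x^k-w^k\rangle$ differs from $\mathcal G(x^k)$ by at most $\epsilon/4$, and a returned point has gap at most $\epsilon$.

If the method does not stop at iteration $k$, then $\langle\nabla F(x^k),w^k-x^k\rangle\le-\epsilon/2$. By smoothness,

$$F(x^{k+1})\le F(x^k)-\frac{\eta\epsilon}2+\frac{\eta^2LD^2}2=F(x^k)-\frac{\epsilon^2}{8LD^2}.$$

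This cannot happen $K$ times. The bound on the calls is Theorem 4(b).

For the corollary, list the points of $Z_j$ in order of arrival. Consecutive ones are more than $r_j/L$ apart, and the trajectory has length at most $\eta DK$. Therefore

$$r_j^2\,(|Z_j|-1)\le\min\{L^2\mathcal V,\ r_jL\eta DK\}.$$

Summing over $j$ and using $L\eta D=4\delta$ gives

$$W\le\tfrac43\sigma^2+\min\{JL^2\mathcal V,\ 8\sigma\delta K\}.$$

Substitute this into (D.1), with $\sigma=\delta\sqrt n$ for finite sums. ∎

**Proof for Theorem 6**

Let $N$ be a large integer, and put $a=N^{-1/2}$ and $\epsilon=a^2/50$. Then $\eta=1/(900N)$. Let $\Omega$ be the product of the probability simplex in $\mathbb R^N$ and the cube $[0,a]^N$, so that $D=\sqrt3$. With the conventions $b_0=a$ and $b_{N+1}=0$, define

$$F(u,b)=\frac12\|u\|^2+\sum_{j=1}^Nb_j\Big(\frac a2-b_{j-1}\Big),\qquad\frac{\partial F}{\partial b_j}=\frac a2-b_{j-1}-b_{j+1}.$$

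This quadratic is non-convex and 2-smooth. Start from the uniform vector $u$ and $b=0$. Since $F\ge-1/2$ on $\Omega$, we may take $\mathcal E=1$.

We work on the event that all gradient errors are at most $2\delta$. Note that $2\delta\le3\eta<a/10$. By Theorem 5, the method stops within $K=O(\epsilon^{-2})$ iterations at a point with gap at most $\epsilon$.

*Length of the run.* Suppose that some $b_j<0.6a$, and take the first such $j$. Then $\partial F/\partial b_j\le-a/10$, so $\mathcal G\ge0.04a^2=2\epsilon$. Hence every $b_j$ reaches $0.6a$ during the run.

Let $s_j$ and $t_j$ be the first iterations at which $b_j\ge0.4a$ and $b_j\ge0.6a$ respectively, with $s_0=t_0=1$. We claim the following for $j=1,\dots,N$:

1. $b_i^k=0$ for all $i\ge j$ and $k\le s_{j-1}$;
2. at every step $k\ge t_{j-1}$, the *lmo* returns $a$ in coordinate $b_j$;
3. $t_{j-1}\le s_{j-1}+\frac1{2\eta}\le s_j$.

For the first claim, use induction on $k$. Before $s_{j-1}$, all partial derivatives with $i\ge j$ exceed $a/10$, so the *lmo* returns zero in those coordinates.

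For the other two, use induction on $j$. By the induction hypothesis, $b_{j-1}$ moves toward $a$ at every step from $s_{j-1}$ on; for $j=1$ it equals $a$ throughout. It therefore reaches $0.6a$ within $\lceil\ln(3/2)/\eta\rceil\le1/(2\eta)$ steps and stays at least that large. From then on $\partial F/\partial b_j\le-a/10$, which gives the second claim. Meanwhile, $b_j$ needs at least $(1-\eta)\ln(5/3)/\eta\ge1/(2\eta)$ steps to rise from $0$ to $0.4a$. This gives the third.

It follows that $s_N\ge N/(2\eta)=\Omega(\epsilon^{-2})$.

*Variation.* By the three claims, each $b_j$ has total variation at most $a/2+a$. Since $\|w\|^2\le\|w\|_\infty\|w\|_1$, the cube coordinates contribute at most $a\cdot N\cdot\frac32a=\frac32$ to $\mathcal V$.

On the simplex, the *lmo* selects a coordinate with $u_i\le1/N+6\eta$. Hence $\|u^k\|_\infty\le1/N+7\eta=907\eta$ throughout. Also $\|u^l-u^k\|_1\le2\eta(l-k)$ for $k<l$. So the simplex coordinates contribute $O(\eta^2K)=O(1)$. Thus $\mathcal V=O(1)$, and Corollary 1 gives (a).

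*Separation.* Let $k<l\le s_N$ and $h=l-k$. Write $u^l=(1-\eta)^hu^k+y$, where $y$ is a combination of $h$ simplex vertices with weights $\eta(1-\eta)^i$, $0\le i<h$. Put $c_0=1/(16\cdot907)$.

Suppose that $h\eta\le c_0$. Then each weight is at least $\eta/2$. The vertices have nonnegative inner products, so $\|y\|\ge\eta\sqrt h/2$. Since $\|u^k\|^2\le907\eta$,

$$\|u^l-u^k\|\ge\frac{\eta\sqrt h}2-h\eta\sqrt{907\eta}\ge\frac{\eta\sqrt h}4 .$$

Suppose instead that $h\eta>c_0$. Take the first $j$ with $b_j^k<0.6a$. Then $k\ge t_{j-1}$, and the second claim gives $b_j^l-b_j^k\ge0.4a(1-e^{-c_0})$. For large $N$ this exceeds $3\delta/L$, because $\delta=\Theta(a^2)$.

Since $\delta=\Theta(\eta)$, there is a universal constant $h_0$ such that every $h_0$-th iterate up to $s_N$ forms a $3\delta$-separated set. Therefore $P_X(3\delta)=\Omega(\epsilon^{-2})$, and Proposition 1 gives (b). ∎
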